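# A Non-Oblivious 2-Opt Search with a Constant Ratio for Every Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

We give a rule for comparing tours of the symmetric traveling salesman problem with the triangle inequality and positive distances. Under this rule, every tour that cannot be improved by exchanging two edges is within an absolute constant factor of the optimal length. The rule is local: it counts groups of 64 ends of long edges that lie close together, and breaks ties by the sum of the squared edge lengths. After a common amount is added to all distances, a search guided by the rule finds a constant-factor tour of $n$ cities in $O(n^3)$ exchanges, whatever the starting tour and the order of the permitted moves. When tours are compared by length, the worst-case ratio of the same neighborhood is of order $\sqrt n$. The constant we prove is very large.

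---

PAPADIMITRIOU AND STEIGLITZ [13] constructed instances of the traveling salesman problem (TSP) with many arbitrarily bad local optima. They observed that versions of these instances satisfying the triangle inequality were much easier. They asked which properties of such metric instances help local search, and whether a local search algorithm could be designed that provably benefits from them.

For the standard algorithms, the worst-case answers have been discouraging. A *$k$-change* replaces at most $k$ edges of a tour. The ratio of 2-change search on metric instances is $\sqrt{n/2}$, as shown by Hougardy, Zaiser and Zhong [9]. For each fixed $k$ the ratio still grows as a power of $n$ (Chandra, Karloff and Tovey [4]; Zhong [15]). Even in the Euclidean plane it is $\Theta(\log n/\log\log n)$ [2].

These bounds concern searches that compare tours by length. A search that uses another objective is called *non-oblivious* [11]. Gu and Huang [8] experimented with transformed distances. Levin and Yovel [12] analyzed 2-change search guided by a function of the distances, obtaining a guarantee of order $\sqrt n$. Some restriction on the objective is needed. Otherwise one could compute the tour of Christofides [5], place the cities on a circle in that order, and search with the resulting distances (compare [14]). We therefore ask for a *local* objective, built from sums whose terms each depend only on a bounded number of tour edges and the distances among their endpoints.

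Our main result (Theorem 3) is that one such objective has no bad local optimum under 2-changes, on any symmetric metric instance with positive distances. To our knowledge, no constant guarantee on general metrics was known for a local objective and exchanges of bounded size. The objective combines two ideas:

1. If many long edges end close together, two of them can be replaced by one short edge and one long edge. This thins out the tour, although it may lengthen it.

2. If a long edge passes a short edge near its midpoint, the two can be replaced by edges of intermediate length. We allow this only when the tour stays thin.

Section 1 defines the search. Section 2 proves the property of metric instances on which it relies: apart from places whose total size is bounded in terms of a minimum spanning tree, the cities look like a densely filled line. Section 3 derives the guarantee. Section 4 shows that neither idea suffices alone.

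## 1. A GUARDED 2-CHANGE SEARCH

Let $c$ be a symmetric distance function on $n\ge4$ cities that satisfies the triangle inequality. Unless stated otherwise, distinct cities are at positive distance. Let $\mu$ be the weight of a minimum spanning tree. Every distance is at most $\mu$, and $\mu$ is at most the optimal tour length. We write $B(z,R)$ for the set of cities within distance $R$ of $z$.

A *scale* is a number $2^i$ with $i$ an integer. The *scale of an edge* $e$, written $\lfloor e\rfloor$, is the largest scale not exceeding $c(e)$.

We orient each tour arbitrarily. A 2-change takes two tour edges $(a,b)$ and $(x,y)$ on four distinct cities and replaces them by $\{a,x\}$ and $\{b,y\}$.

An *end* of a tour is a city together with one of its two tour edges. It is located at that city, its *length* is the length of that edge, and it is either a tail or a head. A 2-change alters one end at each of four cities. We regard an altered end as the same end with a new length.

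*Definition 1.* For a scale $s$, an *$s$-crowd* is a set of 64 ends, each of length at least $s$, all located within $s/16$ of one of them. A *crowd* is an $s$-crowd for some $s$.

The ends of an $s$-crowd are pairwise within $s/8$. The absence of crowds is a relaxed, unoriented relative of the gap property used for spanners [3]. We shall use the following immediate fact.

> (∗) If a 2-change creates an $s$-crowd, then this crowd contains an altered end whose length was less than $s$ before the change.

Let $s_1<\dots<s_p$ be the scales between the smallest and the largest distance. No other scale admits a crowd. Let $N_s(T)$ be the number of $s$-crowds of the tour $T$. Our objective is

$$\Phi(T)=\Big(N_{s_1}(T),\ \dots,\ N_{s_p}(T),\ \sum_{e\in T}c(e)^2\Big),$$

minimized in lexicographic order. Each coordinate is a sum of terms involving at most 64 edges.

LEMMA 1. *Take two ends of an $s$-crowd that are both tails or both heads. Their edges admit a 2-change, called a* join. *A join decreases $\Phi$, and it divides the product of the edge lengths by more than 3.*

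*Proof.* Reversing the tour if necessary, let the edges be $(a,b)$ and $(x,y)$, with $c(a,x)\le s/8$. Distinct edges have distinct tails and distinct heads. Also $a\ne y$ and $x\ne b$, since both edges have length at least $s$. So the 2-change exists.

All four altered ends had length at least $s$. By (∗), no $t$-crowd with $t\le s$ is created. The given crowd is destroyed, so $\Phi$ decreases.

If the old lengths are $\alpha\ge\beta\ge s$, the new lengths are at most $\beta/8$ and $\alpha+\beta+\beta/8$. Their product is at most $17\alpha\beta/64<\alpha\beta/3$. ∎

*Definition 2.* A 2-change is a *split* if each new edge is at most $2/3$ as long as the longer of the two removed edges. A tour is *stable* if it has no crowd and every split of it creates a crowd.

The *guarded search* starts from any tour and proceeds as follows, making all choices arbitrarily.

1. While there is a crowd, perform a join.
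2. While there is a split that creates no crowd, perform one.

Crowds can be detected by counting, for each scale and each end, the long ends nearby. Each step therefore takes polynomial time.

LEMMA 2. *Every tour for which no 2-change decreases $\Phi$ is stable. If the largest distance is at most $A$ times the smallest, the guarded search reaches a stable tour within $n\log_3A+9nA^2$ steps, each of which decreases $\Phi$.*

*Proof.* A split whose longer removed edge has length $\alpha$ decreases the sum of squares by at least $\alpha^2-2(2\alpha/3)^2=\alpha^2/9$. Together with Lemma 1, this proves the assertions about $\Phi$.

Let $\delta$ be the smallest distance. The product of the edge lengths lies between $\delta^n$ and $(A\delta)^n$, so there are at most $n\log_3A$ joins. The sum of squares is at most $nA^2\delta^2$, so there are at most $9nA^2$ splits. ∎

## 2. FLAT CITIES

This section concerns only the distances. Fix a power of two $K\ge2$.

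*Definition 3.* A city $z$ is *$\rho$-flat* if there is a map $\varphi:B(z,K\rho)\to\mathbb R$, called a *chart*, such that $\varphi(z)=0$ and

- (F1) $|\varphi(u)-\varphi(v)|$ differs from $c(u,v)$ by at most $\rho$, for all $u,v\in B(z,K\rho)$;
- (F2) every real number of absolute value at most $(K-1)\rho$ is within $\rho$ of a value of $\varphi$.

The principle that a short curve is nearly straight at most places and scales comes from Jones [10]. Definition 3 is essentially the notion of flatness used by David and Schul [6], who prove finer estimates for curves satisfying a doubling condition. We need only one fixed accuracy, but for finite sets and without a doubling condition. We give a direct proof.

Call a tree on a subset of the cities *$t$-dense* if every city is within $t$ of one of its vertices. Let $L(t)$ be the least weight of a $t$-dense tree. Since $L$ is nonincreasing and $0\le L\le\mu$, summing over all scales $\sigma$ gives

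$$\sum_\sigma\big(L(\sigma)-L(2^j\sigma)\big)\le j\mu\qquad(j=1,2,\dots).\tag{1}$$

Let $\kappa(t)$ be the number of components of the graph that joins cities at distance at most $t$. A minimum spanning tree has exactly $\kappa(t)-1$ edges longer than $t$. Hence

$$\sum_\sigma\sigma\big(\kappa(\sigma)-1\big)\le2\mu.\tag{2}$$

For a given $\sigma$, call a vertex of a tree *special* if its degree is not 2 or it is incident with an edge longer than $3\sigma$.

LEMMA 3. *There is a $5\sigma$-dense tree $S$ of weight at most $L(\sigma)$ whose special vertices have degrees summing to at most $8h$, where*

$$h=\kappa(\sigma)+\frac{L(\sigma)-L(8\sigma)}{\sigma}.$$

*Proof.* Let $S_0$ attain $L(\sigma)$. It is a minimum spanning tree of its own vertex set. Two of its vertices that are connected by a chain of cities with steps at most $\sigma$ are also connected by a chain of its vertices with steps at most $3\sigma$. So $S_0$ has at most $\kappa(\sigma)-1$ edges longer than $3\sigma$. Call these edges long.

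Root $S_0$ anywhere. The height of a vertex is its greatest tree distance to a descendant. Keep the root, the vertices of height at least $\sigma$, and the lower endpoints of long edges. The parent of a kept vertex is kept, so these vertices form a subtree $S$. A deleted vertex with a kept parent has height less than $\sigma$ and is within $3\sigma$ of that parent. Thus $S$ is $5\sigma$-dense, and its weight is at least $L(8\sigma)$.

A leaf of $S$ is the root, the lower endpoint of a long edge, or a vertex below which weight at least $\sigma$ was deleted. There are at most $(L(\sigma)-L(8\sigma))/\sigma$ leaves of the last kind, so there are at most $h$ leaves in all. The vertices of degree at least 3 then have degrees summing to at most $3h$. The endpoints of long edges that have degree 2 contribute at most $4h$. ∎

THEOREM 1. *For each scale $\rho\le\mu$, let $X_\rho$ be a set of cities that are not $\rho$-flat and are pairwise more than $\rho$ apart. Then*

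$$\sum_{\rho\le\mu}\rho\,|X_\rho|\le2^{15}K(14+\log_2K)\,\mu.$$

*Proof.* Fix $\rho$, and put $\sigma=\rho/16$ and $D=8K\rho=128K\sigma$. Take $S$ and $h$ from Lemma 3. Write $d$ for distance along $S$, and let $\pi(v)$ be a vertex of $S$ nearest to the city $v$.

A *shortcut* is a pair $a,b$ of vertices of $S$ with

$$c(a,b)\le D/2\quad\text{and}\quad d(a,b)\ge c(a,b)+\sigma.$$

Choose a maximal family of shortcuts $(a_i,b_i)$, $1\le i\le m$, subject to the following condition: both $a_i$ and $b_i$ are at tree distance more than $2D$ from every special vertex, and from $a_j$ and $b_j$ for all $j\ne i$.

*Step 1: the family is small.* We claim that

$$m\sigma\le L(\sigma)-L(2D).\tag{3}$$

Let $U_i$ be the set of vertices within tree distance $D$ of $a_i$ in $S$. These sets are disjoint. The set $U_i$ contains no special vertex, and no $a_j$ or $b_j$ with $j\ne i$.

We modify the tree once for each $i$. Modification $i$ will delete vertices and edges only inside $U_i$, and will add the edge $\{a_i,b_i\}$. Thus, when its turn comes, $b_i$ is still present and every vertex of $U_i$ still has exactly its two original edges.

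Follow the path from $a_i$ to $b_i$ in the current tree, and let $P$ be its longest initial part of length at most $D$. Then $P$ is a path of $S$ inside $U_i$. If $P$ reaches $b_i$, its length is $d(a_i,b_i)$. Otherwise its length exceeds $D-3\sigma\ge D/2+\sigma$. In both cases its length is at least $c(a_i,b_i)+\sigma$.

Delete the edges and interior vertices of $P$. The interior vertices have degree 2, so exactly two components remain, one containing $a_i$ and the other $b_i$. Adding $\{a_i,b_i\}$ gives a tree that is lighter by at least $\sigma$.

Every $a_i$ survives all the modifications, and every deleted vertex is within $D$ of some $a_i$. The final tree is therefore $2D$-dense, which proves (3).

*Step 2: a sufficient condition for flatness.* Call the special vertices and the vertices $a_i,b_i$ *anchors*. Mark every vertex of $S$ within tree distance $2D$ of an anchor. We have two facts.

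- (i) Unmarked vertices $u,v$ with $c(u,v)\le D/2$ satisfy $c(u,v)\le d(u,v)<c(u,v)+\sigma$. This follows from the maximality of the family.
- (ii) The vertices within tree distance $2D$ of an unmarked vertex form a path whose edges have length at most $3\sigma$, and which extends farther than $D$ on both sides. This holds because none of them is special.

Suppose that no marked vertex lies in $B(z,K\rho+5\sigma)$. We show that $z$ is $\rho$-flat.

The vertices $\pi(u)$, for $u\in B(z,K\rho)$, are unmarked and pairwise within $2K\rho+10\sigma\le D/2$. By (i), they lie on the path around $\pi(z)$ given by (ii). Let $\psi$ be signed distance from $\pi(z)$ along this path, and put $\varphi=\psi\circ\pi$. By (i), condition (F1) holds with error at most $11\sigma$.

If $|t|\le(K-1)\rho$, the path has a vertex $w$ with $|\psi(w)-t|\le3\sigma$. Then $c(z,w)\le(K-1)\rho+8\sigma\le K\rho$ and $\pi(w)=w$. This gives (F2).

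*Step 3: counting.* From each anchor, walk along each incident edge, continuing until another anchor is reached or the next edge would take the length above $2D$. These paths cover the marked vertices, and there are at most $8h+4m$ of them. (If $S$ is a single vertex, use one trivial path.)

The vertices $\pi(z)$, for $z\in X_\rho$, are pairwise more than $6\sigma$ apart. Each covering path therefore contains at most $2D/(6\sigma)+1\le44K$ of them.

Now consider the cities $z\in X_\rho$ for which $\pi(z)$ is unmarked. Divide the vertices of each covering path into 16 groups of diameter at most $K\rho$. By Step 2, we can assign each such $z$ to a group having a vertex within $K\rho+10\sigma$ of $\pi(z)$. For the cities assigned to one group, the vertices $\pi(z)$ are pairwise within $3K\rho+20\sigma\le D/2$. By (i) and (ii), they lie on a path of length less than $D/2+\sigma$. Their number is at most $(64K+1)/6+1\le12K$.

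Consequently,

$$|X_\rho|\le(44K+16\cdot12K)(8h+4m)\le2^{11}K(h+m).$$

By (3) and the definition of $h$,

$$\sigma(h+m)\le\sigma+\sigma\big(\kappa(\sigma)-1\big)+\big(L(\sigma)-L(8\sigma)\big)+\big(L(\sigma)-L(256K\sigma)\big).$$

Sum over the scales $\sigma\le\mu/16$. By (1) and (2), the four terms contribute at most $\mu/8$, $2\mu$, $3\mu$ and $(8+\log_2K)\mu$. Since $\rho=16\sigma$, the theorem follows. ∎

## 3. THE LENGTH OF A STABLE TOUR

Let $T$ be stable, and set $K=2^{25}$. With each scale $r$ we associate $\rho=2^{-15}r$, so that $K\rho=1024r$. Call an edge of $T$ of scale $r$ *flat* if its tail is $\rho$-flat.

Theorem 1 will account for the edges that are not flat. We show that a flat edge can survive only near an end of a much longer edge.

LEMMA 4. *Let $\varphi$ be a chart at the tail of a flat edge of scale $r$. Suppose that two distinct edges $\{v,w\}$ and $\{v',w'\}$ of $T$ lie in the domain of $\varphi$ and have the same scale $t\ge r/32$. Suppose also that $v,v'$ are both their tails or both their heads, and that $c(v,v')\le t/5$. Then $\varphi(w)-\varphi(v)$ and $\varphi(w')-\varphi(v')$ have opposite signs.*

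*Proof.* We have $\rho\le t/1024$, so neither difference is zero. As in Lemma 1, the four cities are distinct, and there is a 2-change with new edges $\{v,v'\}$ and $\{w,w'\}$. Let the old lengths be $\alpha\ge\beta$, so that $t\le\beta\le\alpha<2t$.

If the signs agree, (F1) gives

$$c(w,w')\le\alpha-\beta+c(v,v')+4\rho\le\alpha-\tfrac23t\le\tfrac23\alpha.$$

Also $c(v,v')\le 2\alpha/3$, so the change is a split. Each altered end had length at least $t$ and now has length less than $2t$. By (∗), no crowd is created, which contradicts stability. ∎

LEMMA 5. *If $e=(a,b)$ is a flat edge of scale $r$, then some end of length at least $512r$ is located within $5r/4$ of $a$.*

*Proof.* Let $\varphi$ be a chart at $a$. We first prove the following claim.

> There are a scale $u\ge r/32$ and 62 ends of $T$, each of length at least $u$, located within $5r/4$ of $a$ and pairwise within $u/8$.

By (F2), for each integer $j$ with $|j|\le15$ there is a city $z_j$ whose value under $\varphi$ is within $\rho$ of $\varphi(b)/2+3j\rho$. These 31 cities are distinct. By (F1), they are pairwise within $93\rho<r/256$, and

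$$\max\{c(a,z_j),\,c(b,z_j)\}\le c(e)/2+48\rho<c(e)/2+r/512.\tag{4}$$

If all 62 ends at these cities have length at least $r/32$, the claim holds with $u=r/32$.

Otherwise, one of the cities, say $z$, is incident with a tour edge shorter than $r/32$. Let $F$ be the set of tour edges $f$ that are shorter than $r/32$ and have an endpoint within $3\lfloor f\rfloor$ of $z$. This set is nonempty. Choose $f\in F$ of largest scale.

Both endpoints of $f$ are within $5\lfloor f\rfloor\le5r/64$ of $z$. By (4), each is within $2c(e)/3$ of both $a$ and $b$. In particular, neither is $a$ or $b$, and the 2-change on $e$ and $f$ is a split. Since $T$ is stable, this split creates an $s$-crowd for some $s$.

The altered ends at $a$ and $b$ become shorter. By (∗), the crowd contains one of the two former ends of $f$, and

$$c(f)<s\le 2c(e)/3<2r.$$

Thus $2\lfloor f\rfloor\le s\le r$. Discard the former ends of $f$ from the crowd. At least 62 ends remain, and each already had length at least $s$ in $T$. Each is located within

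$$5\lfloor f\rfloor+s/8\le\min\{3s,\ 13r/64\}$$

of $z$. If one of them were shorter than $r/32$, its edge would belong to $F$ and have scale at least $s>\lfloor f\rfloor$, contrary to the choice of $f$. So all have length at least $u=\max\{s,r/32\}$. They are pairwise within $s/8\le u/8$. By (4), they are within $r+r/512+13r/64<5r/4$ of $a$. This proves the claim.

Suppose now that all 62 ends are shorter than $512r$. Their edges lie in the domain of $\varphi$, and their scales are among the 14 values $r/32,\dots,256r$. Classify an end at $v$ with edge $\{v,w\}$ by the scale of the edge, by whether the end is a tail or a head, and by the sign of $\varphi(w)-\varphi(v)$. There are 56 classes, so two ends share a class. Their common scale $t$ is at least $u$, so they are within $t/8$ of each other. This contradicts Lemma 4. ∎

THEOREM 2. *Every stable tour $T$ satisfies $c(T)\le2^{69}\mu$.*

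*Proof.* Charge the length of each flat edge to an end supplied by Lemma 5.

We claim that a given end is charged by at most 32 edges of a given scale $r$. The tails of these edges are pairwise within $5r/2$. Take a chart at one of the tails. All the edges lie in its domain, and the values of their tails lie in an interval of length at most $5r/2+\rho$. Divide this interval into 16 equal parts. Tails in the same part are within $5r/32+2\rho<r/5$ of each other. By Lemma 4, each part contains at most two tails, which proves the claim.

An end of length $\ell$ is therefore charged at most

$$\sum_{r\le\ell/512}32\cdot2r\le\ell/4.$$

The lengths of all ends sum to $2c(T)$. Hence the flat edges have total length at most $c(T)/2$.

Next consider the edges of scale $r$ that are not flat. Among their tails, choose a maximal set $X_\rho$ of cities pairwise more than $\rho$ apart. Every such tail is within $\rho$ of a member of $X_\rho$. Since $2\rho\le r/16$ and there is no $r$-crowd, there are at most $63|X_\rho|$ of these edges. If there are any, then $\rho\le r\le\mu$. By Theorem 1, their total length over all scales is at most

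$$\sum_r 2r\cdot63|X_\rho|\le126\cdot2^{15}\cdot2^{40}\cdot39\,\mu<2^{68}\mu.$$

Thus $c(T)\le c(T)/2+2^{68}\mu$. ∎

THEOREM 3. *Consider a symmetric instance of the TSP that satisfies the triangle inequality.*

*(a) If all distances are positive, every tour for which no 2-change decreases $\Phi$ has length at most $2^{69}$ times the optimum.*

*(b) Allow zero distances, and let $\Delta>0$ be the largest distance. Add $\Delta/n$ to the distance between every two distinct cities, and run the guarded search. From every starting tour, and for every choice of moves, it stops after $O(n^3)$ steps. The original length of its final tour is at most $2^{70}$ times the optimum.*

*Proof.* Part (a) follows from Lemma 2 and Theorem 2.

In part (b), the new distances are positive and satisfy the triangle inequality. The largest is at most $n+1$ times the smallest, so Lemma 2 bounds the number of steps. The new minimum spanning tree has weight at most $\mu+\Delta\le2\mu$. Apply Theorem 2 to the new distances, and note that the original length of a tour is at most its new length. ∎

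## 4. WHY BOTH KINDS OF MOVE ARE NEEDED

The absence of crowds does not by itself give a constant ratio. Consider the greedy algorithm, which scans the edges in order of length and accepts each one that leaves the partial solution extendable to a tour. Suppose that its tour has an edge of length at least $s$. When all edges shorter than $s$ have been scanned, the accepted edges form a collection of paths, some perhaps trivial. Each path will receive two ends of length at least $s$, and extremities of different paths are at least $s$ apart. So a greedy tour has no crowd. Yet its worst-case ratio on metric instances is $\Theta(\log n)$ [1].

Nor can the crowds be dropped from $\Phi$. The construction of Chandra, Karloff and Tovey [4] defeats the sum of squares, and every other nondecreasing convex edge cost, for each fixed $k$. We recall the argument in this form.

LEMMA 6. *For each fixed $k\ge2$ there are arbitrarily large metric instances with a tour that is $n^{\Omega(1/k)}$ times as long as the optimum, and for which no $k$-change decreases $\sum_e g(c(e))$ for any nondecreasing convex function $g$.*

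*Proof.* By Erdős and Sachs [7], for every $q\ge2$ there is a connected $2q$-regular graph $G$ of girth at least $2k$ on $N\le(2q)^{2k}$ vertices. Follow an Euler circuit of $G$, and create two consecutive cities for each passage through a vertex. Give distinct cities at vertices $u,v$ the distance $1+q\,d_G(u,v)$. There are $n=2qN$ cities. The resulting tour alternates between edges of lengths $1$ and $1+q$, so its length exceeds $q^2N$. Traversing a spanning tree of $G$ twice gives a tour of length at most $4qN$. The ratio is therefore at least $q/4$.

Suppose that a $k$-change removes $t$ edges of length $1+q$, and adds edges spanning distances $j_1,j_2,\dots$ in $G$. Take the $t$ corresponding edges of $G$, together with a shortest path for each added edge, and add them modulo 2. The result has all degrees even. If $\sum j_i<t$, it is nonempty and has fewer than $2k$ edges, contrary to the girth. Hence $\sum j_i\ge t$.

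Convexity gives $g(1+qj)-g(1)\ge j\,\big(g(1+q)-g(1)\big)$ for every integer $j\ge0$. Equally many edges are added and removed, so the objective does not decrease. ∎

We have not tried to optimize the constant in Theorem 3, and it is far too large to recommend the guarded search in practice. Most of it comes from asking a chart to be both very wide and very accurate. It remains open how small a ratio a local objective can attain with exchanges of bounded size, and in particular whether it can approach the ratio 2 of the doubled spanning tree.
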